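\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator*{\mean}{mean}

\title{\bf Distributed Linear Quadratic Control of Single Integrators:\\
A Short Proof of Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the sampled-data protocol of Jiao, Trentelman and Camlibel, in which every agent obtains its gains from a local discounted linear quadratic tracking problem. Their main theorem states that, for scalar single integrators on a connected undirected graph, the protocol achieves consensus for all positive values of the common sampling period, discount factor and weights. We give a short and self-contained proof. The limit superior of the distance between two agents is at most the mean of the same quantity over neighboring pairs. Its maximum therefore propagates along a path until the two agents coincide, and so it is zero. No eigenvalues, matrix powers, contraction estimates or Lyapunov functions are needed. The argument also covers arbitrary common sampling times tending to infinity, and directed graphs with a node that is reachable from every node.
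\end{abstract}

\section{Introduction}\label{sec_intro}

Distributed linear quadratic (LQ) control seeks a feedback that brings a network of agents to agreement at small quadratic cost, while each agent uses only the states of its neighbors. Jiao, Trentelman and Camlibel \cite{JTC} showed that, even for single integrators, the optimal gain depends on the whole graph and on all initial states. They proposed a design that every agent can carry out alone. At each sampling time, the agent averages the states in its neighborhood, and until the next sampling time it tracks this average with a discounted LQ controller. Their main result \cite[Theorem~7]{JTC} is that this protocol achieves consensus on every connected simple undirected graph. A related decentralized design was later given in \cite{DCH}. Our aim is to prove the theorem of \cite{JTC} with as few tools as possible.

Once the gains are known, the sampled states obey $x((k+1)T)=\Gamma x(kT)$ with a stochastic matrix $\Gamma$. Convergence of such iterations is classical. It goes back to Markov and, in the language of consensus, to French, Harary and DeGroot; see \cite[Section~3]{PT}. Quoting this theory would only move the difficulty elsewhere, so it is the underlying proofs that should be compared. In \cite{JTC}, the eigenvalues of $\Gamma$ are located by symmetrization and Gershgorin's theorem, and a criterion for output stability is then applied. In \cite{NL}, a weighted variance is shown to decrease along averaging iterations. In \cite{BCGR}, consensus in continuous time is obtained by extracting and analyzing a limit trajectory. The simplest earlier proof known to us is the contraction argument of Markov and Doeblin: some power of $\Gamma$ has positive entries, and it therefore shrinks $\max_i x_i-\min_i x_i$ by a fixed factor. Recent accounts are in \cite[Section~3]{Biswas} and \cite[Section~1.3]{Forre}, and a continuous-time version is in \cite{Moreau}.

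Our proof does not estimate how much the disagreement decreases. It takes the limit superior first, after which only finitely many numbers and one inequality between them remain. Three known ideas enter. Working with pairs of nodes comes from Doeblin's coupling of two copies of a Markov chain \cite{Doeblin}, which is the closest relative of our argument. Passing to limits superior in an interconnection of stable systems is familiar from small-gain proofs, see e.g.\ \cite{DRW}. The last step is the usual proof of the discrete maximum principle, see e.g.\ \cite[Chapter~1]{LPW}. We are not aware of an earlier consensus proof that combines them in this way. None of the cited results is used in our proofs.

The paper makes two contributions.
\begin{enumerate}
\item We prove \cite[Theorem~7]{JTC} under its original hypotheses, starting from the Riccati equation and using only scalar computations.
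\item We show that the same argument applies to nonperiodic common sampling times tending to infinity, and to directed graphs with a node that is reachable from every node.
\end{enumerate}

Section~\ref{sec_protocol} recalls the protocol, and Section~\ref{sec_gains} determines its gains. The main theorem is proved in Section~\ref{sec_consensus}, where the proof is also compared with the earlier ones. Section~\ref{sec_extension} contains the extension, and Section~\ref{sec_conclusion} concludes.

\subsection*{Notation}
The network graph has nodes $1,\ldots,N$ and a fixed edge set $\mathcal{E}$. Except in Section~\ref{sec_extension}, it is simple, undirected and connected, as in \cite{JTC}. The neighbors of node $i$ form the set $\mathcal{N}_i=\{l \mid (i,l)\in\mathcal{E}\}$, and we put $S_i:=\mathcal{N}_i\cup\{i\}$. For a finite nonempty set $S$ we write $\mean_{s\in S} f_s:=|S|^{-1}\sum_{s\in S}f_s$.

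\section{The Decentralized Protocol}\label{sec_protocol}

This section recalls the design of \cite{JTC}. The agents are scalar single integrators
\begin{equation}\label{agents}
\dot x_i(t)=u_i(t),\qquad x_i(0)=x_{i0}\in\mathbb{R},\qquad i=1,\ldots,N,
\end{equation}
and the local average of agent $i$ is
\[
a_i(t):=\mean_{l\in S_i}x_l(t).
\]
All agents use the same sampling period $T>0$, discount factor $\alpha>0$ and weights $q,r>0$. At time $kT$, agent $i$ considers the problem of tracking the constant $a_i(kT)$ with cost
\[
\int_0^\infty e^{-2\alpha t}\Big(q\big(x_i(t)-a_i(kT)\big)^2+r u_i^2(t)\Big)\,dt .
\]
The Riccati equation associated with this problem is
\begin{equation}\label{are}
\bar A^\top\bar P+\bar P\bar A-r^{-1}\bar P\bar B\bar B^\top\bar P+\bar Q=0,
\end{equation}
where
\[
\bar A=\begin{pmatrix}-\alpha&0\\0&-\alpha\end{pmatrix},\quad
\bar B=\begin{pmatrix}1\\0\end{pmatrix},\quad
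\bar Q=\begin{pmatrix}q&-q\\-q&q\end{pmatrix},\quad
\bar P=\begin{pmatrix}p_1&p_{12}\\p_{12}&p_2\end{pmatrix}.
\]
Its smallest positive semi-definite solution defines the gains $g:=-p_1/r$ and $g':=-p_{12}/r$, and the protocol is
\begin{equation}\label{protocol}
u_i(t)=g\,x_i(t)+g'a_i(kT),\qquad t\in[kT,(k+1)T),\quad k=0,1,\ldots
\end{equation}
The states are continuous across the sampling times. The tracking problem only motivates \eqref{are} and \eqref{protocol}, and plays no further role.

\begin{defn}
The protocol \emph{achieves consensus} if, whatever the initial states, $\lim_{t\to\infty}(x_i(t)-x_j(t))=0$ for every pair of agents $i,j$.
\end{defn}

\section{The Local Gains}\label{sec_gains}

We need two facts about the gains, and both can be read off from the first row of \eqref{are}.

\begin{lem}\label{lem_gains}
For $\alpha,q,r>0$, equation \eqref{are} has exactly one positive semi-definite solution, and its gains satisfy $g<0$ and $g'=-g$.
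\end{lem}

\begin{proof}
Written entrywise, \eqref{are} is
\[
(2\alpha+p_1/r)\,p_1=q,\qquad (2\alpha+p_1/r)\,p_{12}=-q,\qquad 2\alpha p_2+p_{12}^2/r=q .
\]
The first equation has one positive and one negative root, and $\bar P\ge0$ selects the positive one. The second then gives $p_{12}=-p_1$, and the third gives $p_2=p_1$. The resulting matrix $\bar P=(p_1/q)\bar Q$ is positive semi-definite.
\end{proof}

\begin{rem}
Explicitly, $g=\alpha-\sqrt{\alpha^2+q/r}$. The expression $r^{-1}(\alpha-\sqrt{\alpha^2+rq})$ in the arXiv version of \cite{JTC} agrees with this only for $r=1$. This does not affect the theorem there, whose proof uses only $g<0$ and $g'=-g$.
\end{rem}

\section{Consensus Analysis}\label{sec_consensus}

We now prove \cite[Theorem~7]{JTC}.

\begin{thm}\label{thm_main}
Let the agents \eqref{agents} communicate over a connected simple undirected graph, and let $T,\alpha,q,r>0$. Then the protocol \eqref{protocol}, with the gains given by the smallest positive semi-definite solution of \eqref{are}, achieves consensus.
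\end{thm}

\begin{proof}
\emph{Step 1.} Since $g'=-g$, for $kT\le t\le(k+1)T$ we have
\begin{equation}\label{solution}
x_i(t)=e^{g(t-kT)}x_i(kT)+\big(1-e^{g(t-kT)}\big)a_i(kT).
\end{equation}
Since $g<0$, this is a convex combination, so every $x_i(t)$ lies between the smallest and the largest state at time $kT$. Hence the states are bounded, and it suffices to show that the finite numbers
\[
\delta_{ij}:=\limsup_{k\to\infty}|y_{ij}(k)|,\qquad\text{where } y_{ij}(k):=x_i(kT)-x_j(kT),
\]
are all zero.

\emph{Step 2.} Put $\theta:=e^{gT}\in(0,1)$. The difference $a_i-a_j$ is the mean of $x_l-x_m$ over $(l,m)\in S_i\times S_j$, so \eqref{solution} gives
\[
y_{ij}(k+1)=\theta\,y_{ij}(k)+(1-\theta)\mean_{(l,m)\in S_i\times S_j}y_{lm}(k).
\]
Take absolute values and limits superior, subtract $\theta\delta_{ij}$, and divide by $1-\theta$. The result is
\begin{equation}\label{submean}
\delta_{ij}\le\mean_{(l,m)\in S_i\times S_j}\delta_{lm}.
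\end{equation}

\emph{Step 3.} Let $\delta$ be the largest of the $\delta_{ij}$. Whenever $\delta_{ij}=\delta$, every term of the mean in \eqref{submean} must equal $\delta$. As $j\in S_j$, this gives $\delta_{lj}=\delta$ for each neighbor $l$ of $i$. Repeating this along a path from $i$ to $j$, we arrive at $\delta=\delta_{jj}=0$.
\end{proof}

\begin{rem}
Lemma~\ref{lem_gains}, formula \eqref{solution} and the passage from sampling times to all times are needed by the earlier approaches as well. What differs is the work done in place of Steps 2 and 3.
\begin{itemize}
\item The spectral proof in \cite{JTC} uses a similarity to a symmetric matrix, the spectral theorem, the kernel of the Laplacian, Gershgorin's theorem, and a description of output stability by generalized eigenspaces.
\item The contraction proof bounds the nonzero entries of $\Gamma$ from below. It pads paths with loops to obtain a lower bound $\varepsilon>0$ for all entries of $\Gamma^{N-1}$. It then shows that such a matrix multiplies $\max_i x_i-\min_i x_i$ by at most $1-N\varepsilon$, and iterates this over blocks of $N-1$ samples.
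\item The Lyapunov proof finds invariant weights, derives an identity for the decrease of the weighted variance, and relates that decrease to the disagreement along paths.
\item The compactness proof extracts a limit trajectory, shows that its maximum is constant, follows the set of maximizing agents over time, and returns to the original trajectory.
\end{itemize}
Steps 2 and 3 use one time step of the dynamics, the triangle inequality, the subadditivity of the limit superior, and one path. There is no constant to estimate, since \eqref{submean} contains none of $T,\alpha,q,r$. The first three approaches do provide an explicit rate of convergence, which ours does not. No rate is asserted in \cite[Theorem~7]{JTC}.
\end{rem}

\section{Nonperiodic Sampling and Directed Graphs}\label{sec_extension}

This section is not needed for Theorem~\ref{thm_main}. It shows that the argument depends neither on periodic sampling nor on symmetry of the graph. Consensus on directed graphs with asynchronous updates or bounded delays has been studied in much wider settings, see e.g.\ \cite{XW,PC}. Here the graph is fixed and all agents sample together, but the sampling intervals need no upper bound and no positive lower bound. An edge $(i,l)$ means that agent $i$ receives the state of agent $l$.

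\begin{prop}\label{prop_ext}
Consider a simple directed graph with a node $v$ that can be reached from every node by a directed path. Let $g<0$, and let $0=t_0<t_1<\cdots$ with $t_k\to\infty$. Then the protocol $u_i(t)=g\big(x_i(t)-a_i(t_k)\big)$, $t\in[t_k,t_{k+1})$, achieves consensus for the agents \eqref{agents}.
\end{prop}

\begin{proof}
Formula \eqref{solution} holds on $[t_k,t_{k+1}]$ with $t_k$ in place of $kT$, so the states are bounded. This time put $\delta_{ij}:=\limsup_{t\to\infty}|x_i(t)-x_j(t)|$. The difference $y=x_i-x_j$ satisfies $\dot y=g(y-w)$, where $w(t):=a_i(t_k)-a_j(t_k)$ on $[t_k,t_{k+1})$. Thus, for $t\ge s$,
\[
|y(t)|=\Big|e^{g(t-s)}y(s)-g\int_s^t e^{g(t-\tau)}w(\tau)\,d\tau\Big|
\le e^{g(t-s)}|y(s)|+\sup_{\tau\ge s}|w(\tau)|.
\]
Letting first $t$ and then $s$ tend to infinity, we obtain
\[
\delta_{ij}\le\limsup_{k\to\infty}|a_i(t_k)-a_j(t_k)|\le\mean_{(l,m)\in S_i\times S_j}\delta_{lm},
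\]
which is \eqref{submean}. As in Step 3, a pair attaining the maximum $\delta$ still attains it when either index is replaced by one of its neighbors. Move the first index along a path to $v$, and then the second. This gives $\delta=\delta_{vv}=0$.
\end{proof}

\section{Conclusion}\label{sec_conclusion}

We have given a short proof that the locally computed LQ protocol of \cite{JTC} achieves consensus for single integrators on a connected undirected graph. The Riccati equation makes each agent move towards its sampled local average. The asymptotic distances between agents then satisfy the mean value inequality \eqref{submean}, and connectivity forces them to vanish. The same inequality gives consensus for common sampling times tending to infinity, on any directed graph with a node that is reachable from every node.

\end{document}
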